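\documentclass[a4paper,12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\hG}{\widehat\Gamma}
\newcommand{\tX}{\widetilde X}

\title{An Elbow near Sparsity $\sqrt{pK}$ in the Minimax Error of Pliable Regression under a Support-Specific Restricted Eigenvalue Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of the sparse-group pliable Lasso (SGPL) assumes a group restricted eigenvalue condition at the true active set only. We determine how accurately any method can estimate the coefficients under this assumption. Consider fixed designs with $p$ predictors, at most $s$ of them active, $K=d-1$ modifying variables, and Gaussian noise. For a small fixed eigenvalue constant, $n\ge4pd$ and $d\gtrsim\log^2(ep/s)$, the minimax squared error at confidence $3/4$ is of order
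\[
\frac{\sigma^2}{n}\Big[sd+\min\big\{s^2\log(ep/s),\ s\sqrt{pd}\big\}\Big]
\]
for every $1\le s\le p$. For smaller $d$ the formula holds up to a factor $\log(ep)$. The term $s\sqrt{pd}$ is caused by dependence between predictors and modifiers: when the Gram matrix has the product form $\Sigma\otimes I_d$, it drops to $s\sqrt p$, up to a logarithmic factor. The upper bounds are attained by exponential-time estimators that do not use $s$. We also give a sparse example in which the SGPL has squared error at least of order $\sigma^2s^2d/n$ for all tuning parameters. The estimation bound stated for the SGPL, which is linear in $s$, therefore does not hold.
\end{abstract}

\section{Introduction}

The pliable Lasso of \citet{TF} lets the coefficient of each predictor depend linearly on $K$ modifying variables. Each predictor then carries a block of $d=1+K$ parameters. \citet{Kim} added groups of predictors and of modifiers, and \citet{SGPL} added sparsity within groups to obtain the sparse-group pliable Lasso (SGPL). Theorem~1 of the last paper states a squared estimation error of order $\sigma^2sd\log(pd)/n$ for $s$ active predictors. Its design assumption is a group restricted eigenvalue (GRE) condition.

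This condition concerns only the true active set, and controls only the error inside that set. The classical Euclidean error bounds assume more. \citet{BRT} and \citet{LPTV} impose their conditions on all sets of a given size, and \citet{vdGB} pass to supersets of size $2s$. The minimax results of \citet{RWY} and \citet{PM} also use conditions that are uniform over supports. Under the weaker condition, the usual argument loses a factor $s$, which the last step of the proof in \citet{SGPL} absorbs into a constant. This leaves open what the SGPL achieves, and what any other estimator could achieve.

The closest earlier results concern the sum of the rows of a row-sparse $p\times d$ Gaussian mean matrix. \citet{CCT} found the minimax rate for $d=1$. For general $d$ and unit noise, \citet{CD} placed it between $sd+\min(s^2,p)$ and $sd+\min(s^2,pd)$, up to logarithms. One regression coefficient can be made to encode such a sum, and for $s\le\sqrt p$ our first lower bound is essentially their argument. This connection cannot give a lower bound of larger order than $pd$.

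In this article, we treat the whole range of sparsity. For $n\ge4pd$ and a small fixed GRE constant, the minimax error in units of $\sigma^2/n$ is $sd+\min(s^2,s\sqrt{pd})$ up to logarithms. It can thus be polynomially larger than $pd$. We find its exact order when $d\gtrsim\log^2(ep/s)$. The main step is a design in which one half of the active predictors cancels the signal of the other half. What remains visible is spread over order $pd$ directions. We show that no design with Gram matrix $\Sigma\otimes I_d$ has this effect, so dependence between predictors and modifiers can cost a polynomial factor.

Section~\ref{sec:model} gives the model and the assumption, and Section~\ref{sec:results} states the results. The estimator is defined in Section~\ref{sec:est} and the least favorable design in Section~\ref{sec:design}. Section~\ref{sec:disc} lists what remains open. The proofs are in the Supplementary material.

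\section{Pliable regression and the SGPL}\label{sec:model}

\paragraph{Notation.}
Let $X\in\R^{n\times p}$ contain the predictors and $Z\in\R^{n\times K}$ the modifiers, and put $d=1+K$. The coefficient matrix $\Gamma\in\R^{p\times d}$ has rows $\gamma_j=(\beta_j,\theta_j)$. Its active set is the set of its nonzero rows, and $\Gamma_H$ is its restriction to the rows in $H$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_1$ for the entrywise $\ell_1$ norm, and $\|\Gamma\|_{2,1}=\sum_j\|\gamma_j\|$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

The design is fixed, and the model is
\begin{equation}\label{eq:model}
y=\tX\Gamma^*+\epsilon,\qquad
(\tX\Gamma)_i=\sum_{j=1}^px_{ij}(\beta_j+z_i^\top\theta_j),\qquad
\epsilon\sim N(0,\sigma^2I_n).
\end{equation}
We assume throughout that each of the $pd$ columns of $\tX$ has norm at most $\sqrt n$. The unpenalized intercept and modifier main effects are set to zero. In all our lower bounds $\tX$ is orthogonal to $(\mathbf 1_n,Z)$, so fitting these terms changes nothing there.

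For $L$ predictor groups of sizes $p_l$ and modifier groups of sizes $p_g$, the SGPL minimizes $\|y-\tX\Gamma\|^2/(2n)+\Omega(\Gamma)$, where
\[
\Omega(\Gamma)=\lambda_1\Big(\|\Gamma\|_{2,1}+\sum_l\sqrt{p_l}\,\|\Gamma_l\|+\sum_{l,g}\sqrt{p_g/d}\,\|\theta_{lg}\|\Big)+\lambda_2\|\Gamma\|_1.
\]
Here $\lambda_1=\lambda(1-\alpha)$ and $\lambda_2=\lambda\alpha$. The matrix $\Gamma_l$ contains the rows of group $l$, and $\theta_{lg}$ contains their interactions with modifier group $g$.

\begin{assumption}[GRE at the true active set]\label{ass}
Let $0<\phi\le1\le\xi$. Call $H\subseteq\{1,\dots,p\}$ \emph{admissible} if
\[
\|\tX\Delta\|^2/n\ge\phi^2\|\Delta_H\|^2
\quad\text{whenever}\quad
\|\Delta_{H^c}\|_{2,1}\le\xi\|\Delta_H\|_{2,1}.
\]
The active set $H^*$ of $\Gamma^*$ is admissible.
\end{assumption}

This is Assumption~1 of \citet{SGPL}. The \emph{minimax error} $\cR(s)$ is the infimum of all $u$ for which some estimator satisfies
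\[
\Pr\big(\|\hG-\Gamma^*\|^2>u\big)\le1/4
\]
for every $(X,Z,\Gamma^*)$ obeying Assumption~\ref{ass} with $|H^*|\le s$. The estimator may use $X,Z,\sigma,\phi,\xi$ and $s$.

We call a design a \emph{product design} if $\tX^\top\tX/n=\Sigma\otimes I_d$ for some $p\times p$ matrix $\Sigma$. This is the form of the population Gram matrix when the modifiers are standardized, uncorrelated and independent of the predictors. Let $\cR^\otimes(s)\le\cR(s)$ be the minimax error over product designs.

\section{Minimax estimation error}\label{sec:results}

We begin with an upper bound that holds for every design.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $x\ge1$ and $\rho=\operatorname{rank}\tX\le\min(n,pd)$. Suppose that Assumption~\ref{ass} holds and $|H^*|\le s$, where $1\le s\le p$. With probability at least $1-8e^{-x}$, the estimator of Section~\ref{sec:est}, which does not use $s$, satisfies
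\[
\|\hG-\Gamma^*\|^2\le\frac{C\sigma^2s}{n\phi^4}
\Big[d+x+\min\big\{s\log(ep/s),\ \sqrt{\rho x}+\log(ep)\big\}\Big].
\]
\end{theorem}
\begin{proof}See Section~\ref{pf:upper}.\end{proof}

Our main result is part (ii) of the next theorem.

\begin{theorem}[Lower bounds]\label{thm:lower}
There is an absolute constant $\phi_0>0$ with the following property. Let $\phi\le\phi_0$, $q=\min\{p,\lfloor n/(4d)\rfloor\}$ and $1\le s\le q$. For constants $c_\xi,C_\xi>0$ depending only on $\xi$:
\begin{enumerate}[label=(\roman*)]
\item \textbf{Product designs.} For every $d\ge1$,
\[
\cR^\otimes(s)\ge c_\xi\frac{\sigma^2}{n}\Big[sd+s^2\log\big(1+\sqrt q/s\big)\Big].
\]
\item \textbf{General designs.} If $d\ge C_\xi\log(eq/s)$, then
\[
\cR(s)\ge c_\xi\frac{\sigma^2s^2}{n}\min\Big\{\log(eq/s),\ \sqrt{d\log(1+q/s^2)}\Big\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{pf:lower}.\end{proof}

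\begin{corollary}[Minimax rate]\label{cor}
Fix $\phi\le\phi_0$ and $\xi\ge1$, on which the implied constants may depend, and let $C_\xi$ be sufficiently large. Put
\[
\psi=sd+\min\big\{s^2\log(ep/s),\ s\sqrt{pd}\big\}.
\]
\begin{enumerate}[label=(\roman*)]
\item Let $n\ge4pd$ and $1\le s\le p$. Then $\psi/\log(ep)\lesssim n\cR(s)/\sigma^2\lesssim\psi$. Moreover, $\cR(s)\asymp\sigma^2\psi/n$ in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item $d\ge C_\xi\log^2(ep/s)$;
\item $s\le p^{1/3}$;
\item $s\ge\sqrt p$, and either $d\ge C_\xi\log(ep/s)$ or $d=O(1)$.
\end{enumerate}
\item Let $n\le4pd$, $d\ge C_\xi\log(ep)$ and $\sqrt n\le s\le n/(4d)$. Then $\cR(s)\asymp\sigma^2s/\sqrt n$.
\end{enumerate}
\end{corollary}
\begin{proof}See Section~\ref{pf:cor}.\end{proof}

In case (a), the rate $\sigma^2sd\log(pd)/n$ is therefore attainable by some estimator if and only if $\min\{s\log(ep/s),\sqrt{pd}\}\lesssim d\log(pd)$.

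\begin{remark}
The bounds beyond the term $sd$ compare a model with one active predictor to models with order $s$ active predictors. They measure the price of knowing only an upper bound on $|H^*|$. They also hold under the pliable hierarchy $\theta_j\ne0\Rightarrow\beta_j\ne0$, since an arbitrarily small change of the active main effects enforces it.
\end{remark}

The factor $\sqrt d$ in the dense regime disappears for product designs.

\begin{theorem}[Upper bound for product designs]\label{thm:product}
For $1\le s\le p$,
\[
\cR^\otimes(s)\le\frac{C\sigma^2}{n\phi^4}\Big[sd+\min\big\{s^2\log(ep/s),\ s\sqrt{p\log(ep)}\big\}\Big].
\]
\end{theorem}
\begin{proof}See Section~\ref{pf:product}.\end{proof}

For example, take $d\asymp p^{1/2}$ and $s\asymp p^{3/4}$ in the setting of Corollary~\ref{cor}(i). In units of $\sigma^2/n$, the minimax error is of order $p^{3/2}$. Over product designs it is at most of order $p^{5/4}\sqrt{\log p}$.

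Finally, the SGPL can be far from the minimax rate even on a product design.

\begin{theorem}[Lower bound for the SGPL]\label{thm:sgpl}
Fix any predictor groups and modifier groups, and put $q=\min\{L,\lfloor n/(2d)\rfloor\}$. Let $C\le s\le q^{1/3}$. There are a product design and a hierarchical $\Gamma^*$ with $s$ active predictors for which Assumption~\ref{ass} holds with $\phi=1/2$ and every $\xi$, and the following is true. With probability at least $3/4$, for all $\lambda>0$ and $\alpha\in[0,1]$, every SGPL minimizer satisfies
\[
\|\hG-\Gamma^*\|^2\ge c\,\sigma^2s^2(d+\log q)/n.
\]
\end{theorem}
\begin{proof}See Section~\ref{pf:sgpl}.\end{proof}

\begin{remark}
Theorem~1 of \citet{SGPL} also assumes that $\Delta=\hG-\Gamma^*$ lies in the cone of Assumption~\ref{ass}. This does not exclude our example. Take $L=p$, $n\ge2pd$, $\alpha=1/2$ and $K$ fixed. Their choice of $\lambda$ gives $\|\tX^\top\epsilon/n\|_\infty\le\lambda_2/2$ with probability tending to one. Comparing the objective at $\hG$ and $\Gamma^*$ then gives $\Omega(\Delta_{H^{*c}})\le3\Omega(\Delta_{H^*})$, which implies the cone condition with $\xi=4\sqrt d$. Letting $s\to\infty$ with $p=s^3$ contradicts their estimation bound. Their prediction bound is not contradicted.
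\end{remark}

\section{Estimator}\label{sec:est}

From now on we put $W=\tX/\sqrt n$ and $Y=y/\sigma$, and measure $\Gamma$ in units of $\sigma/\sqrt n$. Model~\eqref{eq:model} becomes $Y=W\Gamma^*+\varepsilon$, with $\varepsilon\sim N(0,I_n)$ and columns of norm at most one. The estimator rests on the following property of pairs of admissible sets.

\begin{lemma}\label{lem:pair}
Let $H$ and $F$ be admissible with $|F|=t\le|H|=k$, and let $\Delta$ be supported on $H\cup F$. Then
\[
\text{(i)}\quad\|\Delta\|_{2,1}\le\frac{2\sqrt k}{\phi}\|W\Delta\|,
\qquad\qquad
\text{(ii)}\quad\|\Delta\|\le\frac{10}{\phi^2}\sqrt{\frac{k}{\max(t,1)}}\,\|W\Delta\|.
\]
\end{lemma}
\begin{proof}See Section~\ref{pf:lemmas}.\end{proof}

By (i), the least-squares estimator $\hG_U$ supported on $U$ is unique whenever $U$ is a union of two admissible sets. Let $\Pi$ be the projection onto the range of $W$, and $\Pi_H$ the projection onto the span of the blocks in $H$. Put $x_0=x$ and
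\[
x_k=x+2k\log(ep/k),\qquad \omega_k=\frac{2\sqrt k}{\phi}\big(\sqrt d+\sqrt{2x_k}\big).
\]
An admissible set $H$ is \emph{accepted} if it passes two tests:
\begin{enumerate}[label=(T\arabic*)]
\item $\|\hG_H-\hG_{H\cup F}\|\le2\omega_{|F|}$ for every admissible $F$ with $|F|\ge|H|$;
\item $\|(\Pi-\Pi_H)Y\|^2\le\rho+2\sqrt{\rho x}+2x$.
\end{enumerate}
The estimator is $\hG=\hG_{\widehat H}$, where $\widehat H$ is an accepted set of smallest size. It is zero if no set is accepted. Test (T1) follows the comparison principle of \citet{Lep}, and (T2) is a chi-squared test of fit.

\section{Least favorable design}\label{sec:design}

A \emph{rank-one measurement} is a linear form $\Gamma\mapsto u^\top\Gamma z$. The next lemma lets us build designs from such measurements.

\begin{lemma}\label{lem:real}
Let the linear map $W'$ consist of at most $n/2$ rank-one measurements. Suppose that $\|W'\Gamma\|\le\|\Gamma\|$ whenever $\Gamma$ has one nonzero row. Then there are a design $(X,Z)$ and an orthogonal $d\times d$ matrix $O$ such that $\|W(\Gamma O^\top)\|=\|W'\Gamma\|$ for all $\Gamma$. The columns of $W$ have norm at most one and are orthogonal to $(\mathbf 1_n,Z)$.
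\end{lemma}
\begin{proof}See Section~\ref{pf:lemmas}.\end{proof}

The rotation preserves active sets, admissibility and the loss. Gaussian linear models with the same Gram matrix are equivalent, so we may work with $W'$ directly.

Fix integers $r,m$ and a number $\kappa\in(0,1)$. We use predictor $0$, a set of $rm$ \emph{carriers}, and a set of $rm$ \emph{cancellers}. Any remaining predictors have zero columns. Each of the two sets is divided into $r$ cells of size $m$.

Let $\Lambda\in\R^{rm\times d}$ contain the carrier coefficients. Let $b_{\ell i}\in\R^d$ be the coefficient of canceller $i$ in cell $\ell$, and let $B\in\R^{r\times d}$ have rows $B_\ell=\sum_ib_{\ell i}$. Put
\[
v=\mathbf 1_d/\sqrt d,\qquad D=vv^\top+\kappa(I_d-vv^\top),\qquad P=I_{rm}-\mathbf 1\mathbf 1^\top/(rm).
\]
Given $A_1,\dots,A_d\in\R^{r\times rm}$, let $\cA(\Lambda)\in\R^{r\times d}$ have $k$th column $A_k\Lambda e_k$. The design is $W'=\frac13(M_0,M_1,M_2,M_3)$, where
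\begin{equation}\label{eq:design}
\begin{aligned}
M_0&=\gamma_0+\Lambda^\top\mathbf 1/(2\xi),&\qquad M_1&=\Lambda(I_d-vv^\top),\\
M_2&=(b_{\ell i}-B_\ell/m)_{\ell,i},& M_3&=\cA(P\Lambda D)+\kappa BD.
\end{aligned}
\end{equation}
Every entry is a rank-one measurement. In particular, entry $(\ell,k)$ of $M_3$ has $z=De_k$.

Suppose that one random carrier in each cell has coefficient $hv$. In $M_0$, these carriers look like the single large coefficient $\gamma_0=hrv/(2\xi)$. They do not appear in $M_1$. One random canceller in each cell removes their contribution to $M_3$. The only remaining evidence is in $M_2$, where both its location and its direction in $\R^d$ are random. The random direction is the source of the factor $\sqrt d$.

\section{Discussion}\label{sec:disc}

A GRE condition at the true active set leaves the error on inactive predictors poorly controlled. Theorems~\ref{thm:upper} and~\ref{thm:lower} show how much of this error is unavoidable, and Theorem~\ref{thm:product} shows how it depends on the relation between predictors and modifiers. These are worst-case statements. They do not apply to the smaller class of designs that satisfy restricted eigenvalue conditions on all small sets.

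Three questions remain. A logarithmic gap is left outside cases (a)--(c) of Corollary~\ref{cor}(i). For $n<4pd$, the bounds match only in part of the range, such as that of Corollary~\ref{cor}(ii). Finally, our estimator enumerates subsets and checks their admissibility, and we do not know whether its rate can be attained in polynomial time.

\newpage
\appendix
\begin{center}{\Large Supplementary material}\end{center}

\section{Theoretical proofs}

We use the units of Section~\ref{sec:est}. Let $g\sim N(0,I_N)$, and let $G$ be an $N\times N'$ matrix of independent standard Gaussians. Each of the following events has probability at most $e^{-z}$:
\begin{gather*}
\|\Sigma^{1/2}g\|>\sqrt{\operatorname{tr}\Sigma}+\sqrt{2z\|\Sigma\|_{\rm op}},\qquad
\|G\|_{\rm op}>\sqrt N+\sqrt{N'}+\sqrt{2z},\\
\|g\|^2>N+2\sqrt{Nz}+2z,\qquad \|g\|^2<N-2\sqrt{Nz}.
\end{gather*}
The first two are standard consequences of Gaussian concentration. The last two are from \citet{LM}.

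\subsection{Lemmas 1 and 2}\label{pf:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
\textbf{(i)} Let $J$ be whichever of $H$ and $F$ has the larger value of $\|\Delta_J\|_{2,1}$. Then $\|\Delta_{J^c}\|_{2,1}\le\|\Delta_J\|_{2,1}$, so $\Delta$ is in the cone of $J$. Hence
$\|\Delta\|_{2,1}\le2\sqrt k\|\Delta_J\|\le2\sqrt k\|W\Delta\|/\phi$.

\textbf{(ii)} Let $J\in\{H,F\}$ be nonempty, and put $b=\|\Delta\|_{2,1}$. Let $N$ have entries $\pm b/|J|$ in the main-effect coordinates of $J$ and zeros elsewhere. Averaging over the signs shows that some choice has $\|WN\|\le\|N\|=b/\sqrt{|J|}$. Since
\[
\|(\Delta+N)_J\|_{2,1}\ge b-\|\Delta_J\|_{2,1}=\|(\Delta+N)_{J^c}\|_{2,1},
\]
the matrix $\Delta+N$ is in the cone of $J$. Using (i),
\[
\|\Delta_J\|\le\|N\|+\frac{\|W\Delta\|+\|WN\|}{\phi}
\le\frac1\phi\Big(\|W\Delta\|+\frac{2b}{\sqrt{|J|}}\Big)
\le\frac5{\phi^2}\sqrt{\frac k{|J|}}\,\|W\Delta\|.
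\]
Adding the bounds for $H$ and $F$ proves (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:real}]
Write the nonzero measurements as $u_i^\top\Gamma w_i$. Choose $O$ so that every $Ow_i$ has a nonzero first coordinate, and write $Ow_i=c_i(1,z_i)$. For each $i$, create two observations with predictors $\pm\sqrt{n/2}\,c_iu_i$ and the same modifiers $z_i$. Set the remaining rows of $X$ and $Z$ to zero. The two entries of $W(\Gamma O^\top)$ for this pair are $\pm u_i^\top\Gamma w_i/\sqrt2$. This gives the norm identity, and hence the column bound. The opposite signs give orthogonality to $(\mathbf 1_n,Z)$.
\end{proof}

\subsection{Theorem 1}\label{pf:upper}

\begin{proof}
Put $k=|H^*|$. The sequence $x_t$ increases for $0\le t\le p$. Since $\binom pt\le(ep/t)^t$,
\begin{equation}\label{eq:kraft}
\sum_{F\subseteq\{1,\dots,p\}}e^{-x_{|F|}}\le2e^{-x}.
\end{equation}

\textbf{Step 1: least squares on a union.}
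Let $F$ be admissible, $U=H^*\cup F$ and $k'=\max(k,|F|)$. The error $\hG_U-\Gamma^*$ is centered Gaussian with covariance $V=(W_U^\top W_U)^{-1}$. If every block of $u$ has norm at most one, Lemma~\ref{lem:pair}(i) gives
\[
u^\top Vu=\sup\big\{\langle u,\Delta\rangle^2:\ \Delta\text{ supported on }U,\ \|W\Delta\|\le1\big\}\le4k'/\phi^2.
\]
Taking unit vectors gives $\|V\|_{\rm op}\le4k'/\phi^2$. Next, fix one of the $d$ coordinates, and let $u$ have independent random signs in that coordinate of each block. Averaging, and then summing over the $d$ coordinates, gives $\operatorname{tr}V\le4k'd/\phi^2$. By \eqref{eq:kraft}, with probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:E1}
\|\hG_{H^*\cup F}-\Gamma^*\|\le\omega_{\max(k,|F|)}\quad\text{for all admissible }F.
\end{equation}

Put $\mu_F=(\Pi-\Pi_F)W\Gamma^*$. With probability at least $1-6e^{-x}$, we also have, for all $F$,
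\begin{equation}\label{eq:E2}
\begin{gathered}
\rho-2\sqrt{\rho x}\le\|\Pi\varepsilon\|^2\le\rho+2\sqrt{\rho x}+2x,\\
\|\Pi_F\varepsilon\|\le\sqrt{|F|d}+\sqrt{2x_{|F|}},\qquad
\langle\mu_F,\varepsilon\rangle\ge-\|\mu_F\|\sqrt{2x_{|F|}}.
\end{gathered}
\end{equation}
On these events $H^*$ passes both tests, so $t=|\widehat H|\le k$. If $k=0$ the error is zero, and we assume $k\ge1$.

\textbf{Step 2: the bound from (T1).}
Apply (T1) to $\widehat H$ with $F=H^*$, and use \eqref{eq:E1}. This gives
\begin{equation}\label{eq:sparse}
\|\hG-\Gamma^*\|^2\le9\omega_k^2\le Ck\phi^{-2}\{d+x+k\log(ep/k)\}.
\end{equation}

\textbf{Step 3: the bound from (T2).}
For $F=\widehat H$,
\[
\|(\Pi-\Pi_F)Y\|^2=\|\mu_F\|^2+2\langle\mu_F,\varepsilon\rangle+\|\Pi\varepsilon\|^2-\|\Pi_F\varepsilon\|^2.
\]
By (T2) and \eqref{eq:E2}, $\|\mu_F\|^2\le4\sqrt{\rho x}+2x+\|\Pi_F\varepsilon\|^2+2\|\mu_F\|\sqrt{2x_t}$. Therefore
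\begin{equation}\label{eq:pred}
\|W(\hG-\Gamma^*)\|^2=\|\mu_F\|^2+\|\Pi_F\varepsilon\|^2\le C\big(\sqrt{\rho x}+td+x_t\big).
\end{equation}
Since $x_t/\max(t,1)\le x+2\log(ep)$, Lemma~\ref{lem:pair}(ii) yields
\[
\|\hG-\Gamma^*\|^2\le Ck\phi^{-4}\{\sqrt{\rho x}+d+x+\log(ep)\}.
\]
This bound and \eqref{eq:sparse} both increase with $k\le s$, which proves the theorem.
\end{proof}

\subsection{Theorem 2}\label{pf:lower}

\begin{proof}
\textbf{Step 1: reductions.}
Take an orthonormal design on $s$ predictors. The problem is then to estimate a Gaussian mean in $\R^{sd}$. A centered Gaussian prior with variance tending to infinity shows that $\cR^\otimes(s)$ is at least the median of $\chi^2_{sd}$, which is at least $csd$. This proves both parts when $q$ is bounded in terms of $\xi$.

The minimax error increases with $s$, and decreasing $s$ by a bounded factor affects only the constants in the statement. We may therefore assume that $q/s$ exceeds any prescribed constant depending on $\xi$.

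We use the second moment method for sparse mixtures, as in \citet{Bar} and \citet{CCT}. Let $\Gamma^0$ be a parameter in the class, and let $\Gamma,\Gamma'$ be independent draws from a prior on the class. The divergence between the mixture and the law under $\Gamma^0$ satisfies
\[
1+\chi^2=\E\exp\big\langle W'(\Gamma-\Gamma^0),\,W'(\Gamma'-\Gamma^0)\big\rangle.
\]
If $\chi^2\le1/2$, the total variation distance is below $1/2$, so no test has both error probabilities at most $1/4$. If also $\|\Gamma-\Gamma^0\|\ge2a$ almost surely, the minimax error is at least $a^2$.

In both constructions, $\Gamma^0$ has the single nonzero row $\gamma_0=hrv/(2\xi)$. The set $\{0\}$ is admissible for $\phi\le1/6$, because $\|M_0\|\ge\|\gamma_0\|/2$ on its cone. The prior has $\gamma_0=0$ and $\Lambda=h\zeta v^\top$, where $\zeta\in\{0,1\}^{rm}$ selects one carrier in each cell, uniformly and independently. Thus $M_0$ has the same value under both hypotheses, and we may take
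\begin{equation}\label{eq:sep}
a^2=h^2r^2/(16\xi^2).
\end{equation}

Let $\eta$ be a centered Bernoulli$(1/m)$ variable. For all real $t$,
\begin{equation}\label{eq:bern}
\E e^{t\eta}\le\exp\{(e^t-1-t)/m\},\qquad \E e^{t\eta}\le\exp(2t^2/\log m).
\end{equation}
The first bound follows from $1+u\le e^u$. It implies the second when $|t|\le\frac12\log m$, since then $(e^t-1-t)/m\le t^2/(2\sqrt m)$. For larger $|t|$, use $t\eta\le|t|\le2t^2/\log m$. Note that $S=\langle P\zeta,P\zeta'\rangle$ is a sum of $r$ independent copies of $\eta$.

\textbf{Step 2: part (i).}
Take $r=s$ and $m=\lfloor(q-1)/r\rfloor\ge2(1+\xi)$. Omit the cancellers and use $W'=\frac13(M_0,P\Lambda)$. This is a product design, and it satisfies the hypotheses of Lemma~\ref{lem:real}. Let $H$ be the set selected by $\zeta$. On the cone of $H$,
\[
\|\Lambda_H\|\le\|P\Lambda\|+\frac{\sqrt r\,\|\Lambda\|_{2,1}}{rm}\le\|P\Lambda\|+\frac{1+\xi}{m}\|\Lambda_H\|,
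\]
so $H$ is admissible for $\phi\le1/6$. Choose $h^2/9=\mu=\log(1+\frac12\sqrt{m/r})$. By \eqref{eq:bern} and $u-\log(1+u)\le u^2/2$,
\[
1+\chi^2=\E e^{\mu S}\le e^{1/8}.
\]
Since $m/r\asymp q/s^2$, \eqref{eq:sep} proves (i).

\textbf{Step 3: the random matrices for part (ii).}
If $d\ge q$ or $s\le q^{1/3}$, part (ii) follows from part (i). So assume $d<q$ and $s>q^{1/3}$. Take $r=\lfloor s/2\rfloor$ and $m=\lfloor(q-1)/(2r)\rfloor$. The number $\kappa$ will depend only on $\xi$. By Step~1 and the hypothesis on $d$, we may assume
\begin{equation}\label{eq:size}
m\ge9\kappa^{-4},\qquad d\ge C_0\kappa^{-2}\log m,
\end{equation}
where $C_0$ is a large absolute constant.

Draw all entries of $A_1,\dots,A_d$ independently from $N(0,1/r)$. For $U\in\R^{r\times d}$, put $\Phi(U)=\|U\|_1/\sqrt{rd}$, so that $\Phi(U)\le\|U\|_{2,1}/\sqrt r\le\|U\|$. We claim that each of the following holds with probability at least $7/8$, for an absolute constant $C_1$:
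\begin{enumerate}[label=(E\arabic*)]
\item $\Phi(\cA(av^\top))\ge\frac12\|a\|-\kappa\|a\|_1/\sqrt r$ for all $a\in\R^{rm}$;
\item $\Phi(\cA(\Lambda))\le C_1\big(\|\Lambda\|+\|\Lambda\|_{2,1}/\sqrt r\big)$ for all $\Lambda$;
\item $\|A_k\|_{\rm op}\le3\sqrt m$ and $\|A_kPe_j\|\le2$ for all $k$ and $j$.
\end{enumerate}
Event (E3) fails with probability at most $de^{-rm/2}+drme^{-r/2}$. This is below $1/8$ because $d<q$, $r\ge q^{1/3}/3$ and $q$ is large.

For (E1) and (E2) we adapt the $\ell_1$ embedding argument of \citet{PV}. Direct calculation gives
\[
\E\Phi(\cA(\Lambda))=\sqrt{2/(\pi d)}\sum_k\|\Lambda e_k\|.
\]
This is at most $\|\Lambda\|$, and equals $\sqrt{2/\pi}\|a\|$ when $\Lambda=av^\top$. The $rd$ rows of the matrices $A_k$ are independent. Symmetrization and the contraction inequality \citep[Lemma~6.3 and Theorem~4.12]{LT} each cost a factor two, and give for every bounded set $\mathcal T$
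\begin{equation}\label{eq:dev}
\E\sup_{\Lambda\in\mathcal T}\big|\Phi(\cA(\Lambda))-\E\Phi(\cA(\Lambda))\big|
\le\frac4{\sqrt{rd}}\,\E\sup_{\Lambda\in\mathcal T}|\langle G,\Lambda\rangle|.
\end{equation}
Here $G_{jk}=\sum_\ell\pm(A_k)_{\ell j}$, with an independent sign for each $(\ell,k)$, so $G$ has independent standard Gaussian entries. With $\tau=\sqrt d+\sqrt{2\log m}$,
\[
|\langle G,\Lambda\rangle|\le\tau\|\Lambda\|_{2,1}+\|\Lambda\|\Big(\sum_j(\|G_j\|-\tau)_+^2\Big)^{1/2}.
\]
Integrating the Gaussian tail bound gives $\E(\|G_j\|-\tau)_+^2\le2/m$.

For $\mathcal T=\{\Lambda:\|\Lambda\|+\|\Lambda\|_{2,1}/\sqrt r\le1\}$, the right side of \eqref{eq:dev} is thus at most $4(\tau+\sqrt2)/\sqrt d\le C$. Markov's inequality and homogeneity give (E2).

For $\mathcal T=\{av^\top:\|a\|+\kappa\|a\|_1/\sqrt r\le1\}$, apply the same estimate to the standard Gaussian vector $Gv$, with $\tau=1+\sqrt{2\log m}$. The right side of \eqref{eq:dev} is at most $4(\tau/\kappa+\sqrt2)/\sqrt d$, which is at most $1/32$ by \eqref{eq:size}. With probability at least $7/8$ the supremum is at most $1/4$. Since $\sqrt{2/\pi}-1/4>1/2$, (E1) follows.

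\textbf{Step 4: admissibility.}
Assume (E1)--(E3), and consider the design \eqref{eq:design}. It has $(1+2rm+r)d\le2qd\le n/2$ measurements. A unit coefficient on one carrier gives $\sum_i\|M_i\|^2\le\frac14+1+4$. A unit coefficient on any other predictor gives at most $2$. Hence Lemma~\ref{lem:real} applies.

Let $H$ contain one carrier and one canceller from each cell. For an arbitrary $\Gamma$, put
\[
E=3\|W'\Gamma\|,\qquad T=\|\Gamma\|_{2,1}/\sqrt r,\qquad a=\Lambda v.
\]
Every $M_i$ has norm at most $E$. Since $\Lambda D=av^\top+\kappa M_1$,
\[
\cA(Pav^\top)=M_3-\kappa\cA(PM_1)-\kappa BD.
\]
The projection $P$ at most doubles the $\ell_{2,1}$ norm, and $\|BD\|_{2,1}\le\|\Gamma\|_{2,1}$. By (E1) and (E2),
\begin{equation}\label{eq:Pa}
\tfrac12\|Pa\|\le2\kappa T+E+\kappa C_1(E+2T)+\kappa T.
\end{equation}
For the carriers in $H$,
\[
\|\Lambda_H\|\le\|M_1\|+\|Pa\|+\frac{\sqrt r\,\|a\|_1}{rm}\le E+\|Pa\|+T/m.
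\]
For the cancellers in $H$, we have $\|b_H\|\le\|M_2\|+\|B\|/m$. By (E3),
\[
\kappa^2\|B\|\le\|\kappa BD\|\le E+3\sqrt m\,(\|Pa\|+E).
\]
With \eqref{eq:size}, this gives $\|b_H\|\le3E+\|Pa\|$. Combining these bounds with \eqref{eq:Pa} and $1/m\le\kappa$,
\[
\|\Gamma_H\|\le C_2(E+\kappa T)
\]
for an absolute constant $C_2\ge1$. On the cone of $H$, $T\le\sqrt2(1+\xi)\|\Gamma_H\|\le3\xi\|\Gamma_H\|$. Fix $\kappa=1/(6C_2\xi)$. Then $\|\Gamma_H\|\le6C_2\|W'\Gamma\|$ on that cone, so $H$ is admissible for $\phi\le\phi_0=1/(6C_2)$.

\textbf{Step 5: the prior.}
Put $U=\cA(P\zeta v^\top)$. Independently of $\zeta$, choose $i_1,\dots,i_r$ independently and uniformly in $\{1,\dots,m\}$. Set
\[
b_{\ell i_\ell}=-(h/\kappa)\,U_\ell D^{-1},
\]
and give the other cancellers coefficient zero. For almost every choice of the $A_k$, all rows $U_\ell$ are nonzero for all $\zeta$. The active set is then of the form treated in Step~4, and has size $2r\le s$.

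Under this prior, as under $\Gamma^0$, we have $M_1=M_3=0$. The hypotheses differ only through $M_2/3$. It vanishes under $\Gamma^0$, and under the prior its block for cell $\ell$ is
\[
-\frac h{3\kappa}\,(e_{i_\ell}-\mathbf 1/m)\,U_\ell D^{-1}.
\]
Consider the auxiliary experiment in which this block is replaced by $\sqrt\mu\,(e_{i_\ell}-\mathbf 1/m)U_\ell$, where $\mu=h^2/(9\kappa^4)$. Multiplying its observations by the contraction $-\kappa D^{-1}$ and adding independent Gaussian noise recovers the original experiment. Total variation cannot increase under this operation, so it suffices to bound $\chi^2$ in the auxiliary experiment. There,
\[
1+\chi^2=\E\exp\Big(\mu\sum_\ell\eta_\ell\langle U_\ell,U'_\ell\rangle\Big),\qquad
\eta_\ell=\mathbf 1\{i_\ell=i'_\ell\}-1/m.
\]

\textbf{Step 6: the second moment.}
Choose $h$ so that
\[
\mu=\min\Big\{\frac{\log m}{20},\ \frac12\sqrt{d\log\Big(1+\frac m{4r}\Big)}\Big\}.
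\]
We average $\chi^2$ over the $A_k$. Given $\zeta$ and $\zeta'$, the pairs $\sqrt d\,(U_{\ell k},U'_{\ell k})$ are independent and centered Gaussian. Both coordinates have variance $w=1-1/m$, and their covariance is $\varrho=S/r$. For such a pair $(g,g')$ and $|t|\le1/4$,
\[
\E e^{tgg'}=\big[\{1-t(w+\varrho)\}\{1+t(w-\varrho)\}\big]^{-1/2}\le e^{t\varrho+2t^2},
\]
because $-\log(1-u)\le u+u^2$ for $|u|\le1/2$. Apply this with $t=\mu\eta_\ell/d$, and put $S'=\sum_\ell\eta_\ell$. By the Cauchy--Schwarz inequality,
\[
(1+\E_A\chi^2)^2\le\Big[\E\exp\Big(\frac{\mu SS'}r+\frac{2\mu^2}d\sum_\ell\eta_\ell^2\Big)\Big]^2
\le\E e^{2\mu SS'/r}\,\big(\E e^{4\mu^2\eta^2/d}\big)^r.
\]
The variables $S$ and $S'$ are independent. Let $g$ be a further independent standard Gaussian. Two applications of \eqref{eq:bern} give
\[
\E e^{2\mu SS'/r}\le\E\exp\frac{8\mu^2S^2}{r\log m}
=\E\exp\frac{4\mu gS}{\sqrt{r\log m}}
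\le\E\exp\frac{32\mu^2g^2}{\log^2m}\le(0.84)^{-1/2}.
\]
Since $0\le\eta^2\le1$ and $\E\eta^2\le1/m$, convexity gives
\[
\big(\E e^{4\mu^2\eta^2/d}\big)^r\le\exp\Big\{\frac rm\big(e^{4\mu^2/d}-1\big)\Big\}\le e^{1/4}.
\]
Hence $\E_A\chi^2\le1/4$, and $\chi^2\le1/2$ with probability at least $1/2$. Some choice of the $A_k$ therefore satisfies this bound together with (E1)--(E3). For that design, \eqref{eq:sep} gives the lower bound $9\kappa^4\mu r^2/(16\xi^2)$. Since $r\asymp s$ and $m\asymp q/s$, part (ii) follows.
\end{proof}

\subsection{Corollary 1}\label{pf:cor}

\begin{proof}
\textbf{(i)} The upper bound is Theorem~\ref{thm:upper} with $x=4$ and $\rho\le pd$, since $\log(ep)\le2\sqrt p$. In Theorem~\ref{thm:lower} we have $q=p$, and part (i) of that theorem always supplies the term $sd$.

Suppose that $s\ge\sqrt p$. Then $\log(1+\sqrt p/s)\ge\sqrt p/(2s)$ and $\log(1+p/s^2)\ge p/(2s^2)$. The two parts of Theorem~\ref{thm:lower} give the orders $s\sqrt p$ and $\min\{s^2\log(ep/s),s\sqrt{pd}\}$. This proves (c), and also (a) in this range. If $s<\sqrt p$, then $\log(1+p/s^2)\ge\log2$, which completes (a). In case (b), $\log(1+\sqrt p/s)\asymp\log(ep)$.

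If (a) fails, then $\sqrt d\lesssim\log(ep)$, so $\psi\lesssim sd+\min(s^2,s\sqrt p)\log(ep)$. Theorem~\ref{thm:lower}(i) now gives the general lower bound.

\textbf{(ii)} Here $\log(ep)\lesssim d\le\sqrt n$ and $\rho\le n$, so Theorem~\ref{thm:upper} gives the order $s\sqrt n$. Also $qd\asymp n$ and $\sqrt{qd}\le s\le q$, so Theorem~\ref{thm:lower}(ii) gives the same order.
\end{proof}

\subsection{Theorem 3}\label{pf:product}

\begin{proof}
If $s<p^{1/4}$, the claim follows from \eqref{eq:sparse}. So assume $s\ge p^{1/4}$, and take $x=4$.

A product design is equivalent to the matrix model $Y=A\Gamma^*+\varepsilon$, where $A=\Sigma^{1/2}$ and $\varepsilon\in\R^{p\times d}$ is standard Gaussian. The projections $\Pi$ and $\Pi_F$ act by left multiplication with $p\times p$ projections. Let $Q_F$ be the projection of $\R^d$ onto the row space of $\hG_F$. Let $N_F\le p|F|$ be the rank of the map $M\mapsto(\Pi-\Pi_F)MQ_F$. We add a third test for accepting $F$:
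\[
\|(\Pi-\Pi_F)YQ_F\|^2\le N_F+2\sqrt{N_Fx}+2x.
\]
The matrix $Q_F$ is a function of $\Pi_FY$, which is independent of $(\Pi-\Pi_F)Y$. Conditionally on $\Pi_FY$, the left side is therefore $\|\mu_FQ_F+g\|^2$, with $g$ standard Gaussian in dimension $N_F$.

It follows that $H^*$ passes the new test with probability at least $1-e^{-x}$. By \eqref{eq:kraft}, with probability at least $1-4e^{-x}$, every admissible $F$ of size $t$ satisfies
\[
\|\mu_FQ_F+g\|^2\ge\|\mu_FQ_F\|^2-2\|\mu_FQ_F\|\sqrt{2x_t}+N_F-2\sqrt{N_Fx_t}.
\]
These events, \eqref{eq:E1} and \eqref{eq:E2} hold together with probability at least $1-13e^{-4}>3/4$. On their intersection, \eqref{eq:sparse} and \eqref{eq:pred} remain valid for the smallest accepted set $F$.

Write $t=|F|\le s$, $Q=Q_F$ and $\Delta=\hG_F-\Gamma^*$. The new test gives $\|\mu_FQ\|^2\le C(\sqrt{ptx_t}+x_t)$, and $\|A\Delta Q\|^2\le\|\mu_FQ\|^2+\|\Pi_F\varepsilon\|^2$. Lemma~\ref{lem:pair}(ii), applied to $\Delta Q$, yields
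\[
\|\Delta Q\|^2\le Cs\phi^{-4}\big\{\sqrt{p\log(ep)}+d\big\}.
\]
The remaining part $\Delta(I-Q)=-\Gamma^*(I-Q)$ is supported on $H^*$, so it lies in the cone of $H^*$. By \eqref{eq:pred},
\[
\|\Delta(I-Q)\|^2\le\|A\Delta\|^2/\phi^2\le C\phi^{-2}\big\{\sqrt{pd}+sd+s\log(ep)\big\}.
\]
Finally, $\sqrt{pd}\le sd+p/s\le sd+s\sqrt p$. Add the two bounds and take the minimum with \eqref{eq:sparse}.
\end{proof}

\subsection{Theorem 4}\label{pf:sgpl}

\begin{proof}
The argument follows the dichotomy of \citet{Bel}: a weak penalty lets noise through, and a strong penalty biases large signals. Our design makes the biases of all active predictors add up in one inactive predictor.

Choose one predictor from each of $q$ different groups. Let $H$ consist of the $s$ chosen predictors whose groups are largest. Label one of the others $0$, and call the rest decoys. Use the measurements
\[
\gamma_0+\tfrac12\sum_{j\in H}\gamma_j,\qquad \gamma_j/2\quad(j\in H),\qquad \gamma_j\quad(j\text{ a decoy}).
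\]
The Gram matrix has the form $\Sigma\otimes I_d$, so the rotation in Lemma~\ref{lem:real} leaves it unchanged. Also $\|W\Delta\|\ge\|\Delta_H\|/2$ for every $\Delta$, which gives admissibility. Write $\varepsilon_j\sim N(0,I_d)$ for the noise in measurement block $j$.

Put $\tau^2=\max(d,\log q)/4$ and $b=s\tau/32$. Let $\gamma_j^*=hv$ for $j\in H$, where $h=16\sqrt p\,b$, and let all other rows vanish. We have $\Pr(\|\varepsilon_j\|\ge\tau)\ge cq^{-1/4}$, while $s^2\le q^{2/3}$. When $s$ exceeds an absolute constant, Chebyshev's inequality and the Gaussian tail bound show that the following hold together with probability at least $3/4$:
\begin{enumerate}[label=(\alph*)]
\item at least $s^2$ decoys have $\|\varepsilon_j\|\ge\tau$;
\item $\langle\varepsilon_0-\sum_{j\in H}\varepsilon_j,\,v\rangle\ge-2\sqrt s$.
\end{enumerate}
On this event, suppose that for some $(\lambda,\alpha)$ a minimizer has error $\Delta$ with $\|\Delta\|\le b$. We derive a contradiction. The change of units only rescales $\lambda$.

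The KKT conditions state that $V=W^\top(Y-W\hG)\in\partial\Omega(\hG)$. Put $R_0=\varepsilon_0-\Delta_0-\frac12\sum_{j\in H}\Delta_j$. Then $V_0=R_0$, and $V_j=\frac12(\varepsilon_j-\Delta_j/2+R_0)$ for $j\in H$. For a decoy, $V_j=\varepsilon_j-\Delta_j$. Eliminating $\Delta_j$ for $j\in H$ gives
\begin{equation}\label{eq:spike}
\Delta_0=\varepsilon_0-\sum_{j\in H}\varepsilon_j+2\sum_{j\in H}V_j-(s+1)V_0.
\end{equation}

For $j$ in group $l$, the matrix with $v$ in row $j$ and zeros elsewhere has penalty
\[
f_j=\lambda_1\big(1+\sqrt{p_l}+K/d\big)+\lambda_2\sqrt d.
\]
Any other unit vector in that row has penalty at most $2f_j$. Since $\langle V,\cdot\rangle\le\Omega(\cdot)$, we obtain $\langle V_j,v\rangle\le f_j$ and $\|V_j\|\le2f_j$. Put $f=\min_{j\in H}f_j$. By the choice of $H$, $f_j\le f$ for $j=0$ and for every decoy.

If $f\le\tau/4$, each decoy in (a) has $\|\Delta_j\|\ge\tau/2$. Then $\|\Delta\|\ge s\tau/2>b$, a contradiction.

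Suppose that $f>\tau/4$. The penalty is a sum of norms $\Omega_l(\Gamma_l)$ over the groups. For $j\in H$ in group $l$, the subgradient inequality between $\hG_l$ and $\hG_l-\Gamma_l^*=\Delta_l$ gives
\[
h\langle V_j,v\rangle\ge\Omega_l(\hG_l)-\Omega_l(\Delta_l)\ge hf_j-2\Omega_l(\Delta_l)\ge hf_j-4f_j\sqrt p\,b=\tfrac34hf_j.
\]
By \eqref{eq:spike} and (b), for $s$ above an absolute constant,
\[
\langle\Delta_0,v\rangle\ge(s/2-1)f-2\sqrt s\ge s\tau/16-2\sqrt s>b.
\]
This is again a contradiction. Hence $\|\Delta\|^2>b^2\ge cs^2(d+\log q)$.
\end{proof}

\end{document}
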